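\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Annealed GAN Training Converges Globally\\ in Polynomially Many Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diffusion models provably reproduce any bounded data distribution in polynomially many steps, given accurate score estimates. We prove a counterpart for generative adversarial networks (GANs), with binary classification in place of score estimation. The generator takes gradient steps in function space, both discriminator inputs carry a small amount of noise, and the real samples are moved gradually from the initial generator's output to the data. After a number of steps polynomial in the dimension, the ratio of the data radius to the smoothing level, and $1/\epsilon$, the squared total variation distance to the Gaussian-smoothed data is at most a constant times the sum of $\epsilon$ and the discriminator's cumulative excess risk. No smoothness or isoperimetry is required of the data, and the discriminators may be discontinuous. The result covers the vanilla GAN and all $(\alpha_D,\alpha_G)$-GANs with $\alpha_D<\infty$, saturating or not, and establishes a quantitative form of a conjecture of Mehrjou, Sch\"olkopf and Saremi. It follows from a bound for discriminators of limited capacity that compares each one with only four explicit competitors. We deduce unconditional global convergence of simultaneous gradient descent-ascent in function space, as well as a finite sample guarantee. In contrast, the idealized dynamics without annealing need exponential time on a mixture of two Gaussians, however the losses are tuned.
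\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{generative} adversarial network (GAN) \cite{Goodfellow} learns a distribution $P_r$ on $\R^d$ through a game. A discriminator D is trained to tell real samples from generated ones, and a generator G moves its samples in the direction that D finds more real. Welfert \emph{et al.} \cite{Welfert} describe both players through class probability estimation (CPE) losses. If the real and generated samples have laws $r$ and $q$, then D maximizes
\begin{equation}\label{eq:intro}
\E_{X\sim r}[-\ell_D(1,D(X))]+\E_{X\sim q}[-\ell_D(0,D(X))],
\end{equation}
while G uses a possibly different loss $\ell_G$. Taking both losses from the $\alpha$-loss family gives the $(\alpha_D,\alpha_G)$-GANs. Their purpose is to counter three failures of training: vanishing or exploding gradients, oscillation, and mode collapse. The analysis in \cite{Welfert} identifies the equilibria and the size of a single generator gradient, and the experiments there show that tuning helps.

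Behind this work lies a more basic question. \emph{Can GAN training be guaranteed to reach the data distribution in a reasonable number of steps, and for which losses?} For diffusion models the corresponding question has a positive answer for essentially arbitrary data \cite{Chen,Lee}. For GANs there are three obstacles. Gradient steps move mass between separated modes very slowly. The generator uses the gradient of D, which the classification risk does not control \cite{Sahu}. Finally, D is never optimal, and it changes along with G. We show that annealing combined with a small amount of instance noise overcomes all three.

\subsection{Our Contributions}
\begin{itemize}
\item We show that loss tuning alone cannot give such a guarantee. With a fixed target and an optimal discriminator, the generator's gradient flow needs exponential time to correct the weights of two Gaussian modes, uniformly over the losses (Theorem~\ref{thm:lower}).
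\item Our main result is that annealed training succeeds in polynomially many steps, for every data distribution with bounded support and every admissible pair of losses (Theorem~\ref{thm:main}). The discriminators enter the bound only through the amount by which four explicit modifications would improve them. This gives guarantees in neural net divergence and in total variation (Corollary~\ref{cor:tv}).
\item When D takes one function space gradient step simultaneously with each step of G, we prove global convergence with no assumption on the accuracy of D (Theorem~\ref{thm:gda}).
\item We extend the guarantee to discriminators learned from finitely many samples and to inexact generator updates (Theorem~\ref{thm:finite}).
\end{itemize}
Throughout, the generator is nonparametric: each step appends a residual layer. We do not analyze gradient descent on the weights of a fixed architecture.

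\subsection{Related Work}
Convergence of GAN training near an equilibrium is studied in \cite{Nagarajan,Mescheder}. Arora \emph{et al.} \cite{Arora} show that approximate equilibria exist against discriminators of limited capacity, without showing that training finds them. Function space generator updates appear in \cite{Johnson,Nitanda}. Johnson and Zhang \cite{Johnson} assume an accurate log density ratio and smooth updates, and bound the average squared gradient of D. This is a stationarity guarantee, and for multimodal data near-stationary generators can be far from the target. Huang and Zhang \cite{Huang} prove convergence, without a rate, for the continuous-time vanilla GAN with an optimal discriminator. For the related drifting models, St\'ephanovitch and Aamari \cite{Stephanovitch} prove lower bounds at a fixed bandwidth and local exponential convergence for a multiscale variant. We know of no earlier guarantee for classification-based GAN training that is global, polynomial in the dimension, and valid for arbitrary bounded data.

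The algorithmic ingredients are known. Instance noise is due to \cite{Sonderby,Arjovsky}. Mehrjou \emph{et al.} \cite{Mehrjou} proposed annealing the target, and conjectured that in the nonparametric regime this makes training stable whatever divergence is used. Our default annealing path is a stochastic interpolant \cite{Albergo}.

The proof also draws on earlier ideas. Guo \emph{et al.} \cite{Guo} replace isoperimetry by the kinetic energy of an annealing path for Langevin sampling with a known potential. Entropy estimates for mollified diffusion equations appear in \cite{Lions,Carrillo}, and Lemma~\ref{lem:warp} is a commutator estimate in the spirit of \cite{DiPerna}. Lemma~\ref{lem:surrogate} uses the canonical link \cite{Reid}, and transfers first-order optimality between losses as in omniprediction \cite{Gopalan}. The new step is to obtain both the regularity of D and the strength of the generator's gradient from comparisons of classification risk alone.

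Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:fixed} and~\ref{sec:annealed} treat training without and with annealing, and Section~\ref{sec:example} compares the two on an example. Complete proofs are in the appendices.

\section{Preliminaries: CPE Loss GANs and Gaussian Smoothing}\label{sec:prelim}
\subsection{Background on CPE Loss GANs}
Fix a compact interval $I\subset(0,1)$ with $1/2$ in its interior. A \emph{discriminator} is a measurable map $D:\R^d\to I$; any soft classifier becomes one after clipping. Write $\ell_y=\ell_D(y,\cdot)$. The generator maximizes the expectation of a reward $g(D(x))$ over its samples. Here $g=\ell_G(0,\cdot)$ in the saturating game and $g=-\ell_G(1,\cdot)$ in the non-saturating game.

\begin{definition}\label{def:adm}
The losses are \emph{admissible} if $\ell_0,\ell_1,g\in C^2(I)$, if $\ell_1'<0<\ell_0'$ and $g'>0$ on $I$, and if, with
\[
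w=\ell_0'-\ell_1',\qquad m=\ell_0'/w,
\]
we have $m(1/2)=1/2$ and $m'>0$ on $I$.
\end{definition}

For $\alpha$-loss, $\ell_1'(t)=-t^{-1/\alpha}$ and $\ell_0'(t)=(1-t)^{-1/\alpha}$, so $m(t)=t^{1/\alpha}/(t^{1/\alpha}+(1-t)^{1/\alpha})$. Both versions of the $(\alpha_D,\alpha_G)$-GAN are therefore admissible for all $\alpha_D\in(0,\infty)$ and $\alpha_G\in(0,\infty]$. So is the least squares GAN with 0-1 coding.

We identify distributions with their densities, and normalize \eqref{eq:intro} to vanish at $D\equiv1/2$. In terms of the posterior $b=r/(r+q)$,
\begin{align}
V(D;r,q)&=\E_r[\ell_1(\tfrac12)-\ell_1(D)]+\E_q[\ell_0(\tfrac12)-\ell_0(D)]\nonumber\\
&=\int (r+q)(x)\int_{1/2}^{D(x)}w(t)\,(b(x)-m(t))\,dt\,dx.\label{eq:V}
\end{align}
For a class $\F$ of discriminators, $\mathsf d_\F(r,q)=\sup_{D\in\F}V(D;r,q)$ is the loss-inclusive neural net divergence of \cite{Welfert}. We omit the subscript when $\F$ contains all discriminators. The \emph{excess risk} of $D$ is $\mathsf d(r,q)-V(D;r,q)$.

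\subsection{Notation}
The letter $\xi$, with or without an index, denotes a standard Gaussian vector in $\R^d$ that is independent of the other variables. For bounded measurable $h$ and $t>0$, let
\[
S_th(x)=\E\,h(x+t\xi),\qquad \Var_th=S_t(h^2)-(S_th)^2 .
\]
We write $\N_t=\N(0,t^2\mathrm{Id})$, and $\TV(p,q)=\frac12\int|p-q|$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the losses and on $I$. They may change from line to line.

\section{Training Against a Fixed Target}\label{sec:fixed}
Consider first the setting of the gradient analysis in \cite{Welfert}, where D is exactly optimal and is not clipped. Let $r$ be the real density and $p_t$ the generated density. The reward at $x$ is then $R(p_t(x)/r(x))$ for a decreasing function $R$. For an $(\alpha_D,\alpha_G)$-GAN, $R(u)=g(1/(1+u^{\alpha_D}))$. When every sample follows the gradient of its reward,
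\begin{equation}\label{eq:flow}
\partial_tp_t+\dv\big(p_t\nabla R(p_t/r)\big)=0 .
\end{equation}
Call a classical solution \emph{regular} if $p_t/r$ is bounded above and away from zero on each finite time interval.

\begin{theorem}\label{thm:lower}
Let $B\ge5\sigma$, let $\mu\in\R^d$ have norm $B$, and put $\N^\pm=\N(\pm\mu,\sigma^2\mathrm{Id})$. Take
\[
r=\tfrac12\N^++\tfrac12\N^-,\qquad p_0=\tfrac9{10}\N^++\tfrac1{10}\N^-.
\]
There is a universal constant $c>0$ such that, for every $R\in C^2(0,\infty)$ with $R'<0$, every regular solution of \eqref{eq:flow} satisfies
\[
\TV(p_t,r)\ge\frac14\qquad\text{for all}\quad t\le\frac{c\,\sigma^2\exp(B^2/8\sigma^2)}{R(1/5)-R(9/5)} .
\]
\end{theorem}
\begin{proof}[Proof sketch]\let\qed\relax
This is the classical bottleneck argument for metastable diffusions. The density ratio stays in $[1/5,9/5]$, so the flux between the modes is controlled by the mass that $r$ places between them. See Appendix~\ref{app:lower}.
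\end{proof}

The denominator measures the scale of the reward, which only rescales time. Once that scale is fixed, the shape of the losses has no effect on the bound.

\section{Annealed GANs}\label{sec:annealed}
\subsection{The Training Procedure}
Let $P_r$ be any distribution supported in $\{|x|\le B\}$. Fix a smoothing level $\sigma\in(0,B]$ and an accuracy $\epsilon\in(0,1]$. An \emph{annealing path} is a random curve $(W_t)_{t\in[0,1]}$ with
\[
|W_0|\le B,\qquad W_1\sim P_r,\qquad |W_t-W_{t'}|\le2B|t-t'| .
\]
The default choice is $W_t=(1-t)W_0+tW_1$, where $W_1$ is a data sample and $W_0$ is the output of an arbitrary bounded generator, for instance $W_0=0$.

For a number of steps $K$, choose the instance noise $\delta$, the step size $\eta$, and an optional jitter $\rho$ as
\begin{equation}\label{eq:param}
\delta=\frac{\epsilon^2\sigma^3}{4dB^2},\qquad \eta=\frac{B^2}{\epsilon K},\qquad 0\le\rho^2\le\frac{\epsilon\delta^2}{dK}.
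\end{equation}
The generator's initial output is $Y_0=W_0+\sigma\xi$. Round $k=0,\dots,K$ proceeds as follows.
\begin{enumerate}
\item Let $\pi_k$ be the law of the annealed real sample $X_k=W_{k/K}+\sigma\xi$, and $p_k$ the law of $Y_k$. A discriminator $D_k$ is chosen for the noisy pair
\[
r_k=\pi_k*\N_\delta,\qquad q_k=p_k*\N_\delta .
\]
\item If $k<K$, the generator is updated by
\begin{equation}\label{eq:update}
Y_{k+1}=Y_k+\eta\,v_k(Y_k)+\rho\,\xi_k,\qquad v_k=\nabla S_\delta(g\circ D_k).
\end{equation}
\end{enumerate}
The output distribution is $q_K$. Its target is $r_K=P_r*\N(0,(\sigma^2+\delta^2)\mathrm{Id})$. We abbreviate $V_k=V(\cdot\,;r_k,q_k)$.

With $\rho=0$ and $Y_k=G_k(Z)$, the update \eqref{eq:update} is exactly a gradient step in $L^2(P_Z)$ on the generator's objective $G\mapsto\E\,g(D_k(G(Z)+\delta\xi))$. Positive jitter is needed only in Theorem~\ref{thm:finite}.

\subsection{Convergence Guarantees}
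We first specify what is asked of the discriminators. Define a link $\Lambda$ on $I$, and functions $\psi,\phi$ on $J=\Lambda(I)$, by
\begin{equation}\label{eq:link}
\Lambda(t)=\int_{1/2}^t\frac{g'(y)}{m(y)}\,dy,\qquad \psi(\Lambda(t))=g(t)-g(\tfrac12),\qquad \phi(y)=y-\psi(y).
\end{equation}
We call $f=\Lambda\circ D$ the \emph{logit} of $D$. For any measurable $\tilde f:\R^d\to J$, let
\[
D[\tilde f]=D+\lambda\,\frac{\tilde f-f}{w(D)} .
\]
This discriminator is a small move from $D$ toward the logit $\tilde f$. The constant $\lambda>0$ depends only on the losses and $I$, and is fixed in Lemma~\ref{lem:surrogate}.

Let $f_k$ be the logit of $D_k$, and set $f_{K+1}=0$. We use a blurred and a warped version of $f_k$. Put
\begin{equation}\label{eq:scales}
a^2=\frac{\delta^3}{\sigma d},\qquad s^2=\frac{\delta\sigma}{\sqrt d},\qquad \tau=\frac BK .
\end{equation}
Let $z_k=\nabla S_\delta\phi(f_k)$, and let $n_k=S_sz_k/|S_sz_k|$, with $n_k=0$ where $S_sz_k=0$. Finally, let $u_k=S_{\sqrt{s^2-\delta^2}}\,n_k$.

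\begin{definition}\label{def:regret}
The \emph{local regret} in round $k$ is
\[
\gamma_k=\max_{\tilde f\in\mathcal C_k}\big(V_k(D_k[\tilde f])-V_k(D_k)\big)_+,\qquad
\mathcal C_k=\big\{0,\ f_{k+1},\ S_af_k,\ f_k\circ(\mathrm{id}+\tau u_k)\big\}.
\]
\end{definition}

The four competitors shrink $D_k$, move it toward its successor, blur it, and warp it along its own smoothed gradient. They are built from $D_k$ and $D_{k+1}$ alone, and involve neither the density nor the score of the data. The training procedure never has to compute them.

\begin{theorem}\label{thm:main}
For admissible losses there are constants $C_0,C$, depending only on the losses and $I$, with the following property. Suppose that
\begin{equation}\label{eq:K}
K\ge C_0\,d^{7/2}(B/\sigma)^6\,\epsilon^{-5}.
\end{equation}
Then for every $P_r$, every annealing path, and every sequence of discriminators, with $\Gamma=\sum_{k=0}^K\gamma_k$,
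\begin{align}
\max_{0\le k\le K}V_k(D_k)&\le C(\epsilon+\Gamma),\label{eq:main1}\\
\E\Big[\Big(\sum_{k<K}\eta\,|v_k(Y_k)|\Big)^2\Big]&\le CB^2\,(1+\Gamma/\epsilon).\label{eq:main2}
\end{align}
\end{theorem}
\begin{proof}[Proof sketch]\let\qed\relax
The link \eqref{eq:link} turns the dual-objective game into one with a single strongly concave value function. The proof then has three parts.
\begin{itemize}
\item In each round the value falls by about $\eta\,\E|v_k(Y_k)|^2$ because G moves, and rises because the real samples move.
\item The generator could stall by forming clumps at the scale $\delta$, around which the gradient of D averages to zero. The blurred competitor shows that variation of D at that scale forces the entropy of $p_k$ to grow. The total growth of entropy is bounded, so such variation is small on average.
\item The warped competitor shows that the slope of D at real samples is then matched by its slope at generated samples. The rise in value is therefore at most $(2B/K)(\E|v_k(Y_k)|^2)^{1/2}$ plus small errors, and the fall absorbs it up to $O(\epsilon/K)$.
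\end{itemize}
The full proof is in Appendices~\ref{app:lemmas} and~\ref{app:main}.
\end{proof}

\begin{corollary}\label{cor:tv}
In the setting of Theorem~\ref{thm:main}, let $\F$ be any class that contains every $D_k$ and its four competitors. Put $\iota_k=\mathsf d_\F(r_k,q_k)-V_k(D_k)$. Then
\[
\mathsf d_\F(r_K,q_K)\le C\Big(\epsilon+\sum_{k=0}^K\iota_k\Big).
\]
In particular, if $\iota_k$ is the excess risk of $D_k$ over all discriminators, then
\begin{equation}\label{eq:tv}
\TV(r_K,q_K)^2\le C\Big(\epsilon+\sum_{k=0}^K\iota_k\Big).
\end{equation}
\end{corollary}
\begin{proof}
The first claim follows from $\gamma_k\le\iota_k$ and \eqref{eq:main1}. For the second, take $D=\frac12+t\operatorname{sign}(r-q)$ in \eqref{eq:V}. For small $t$ this gives $\mathsf d(r,q)\ge t\,w(\frac12)\TV(r,q)-Ct^2$. Choosing $t=c\,\TV(r,q)$ yields $\mathsf d(r,q)\ge c\,\TV(r,q)^2$.
\end{proof}

\begin{remark}
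An excess risk of $\epsilon/K$ per round, which is inverse polynomial, controls all three instabilities. By \eqref{eq:main1}, D never gains more than an $O(\epsilon)$ advantage, so the regime in which it separates the two distributions is never entered. Gradients are at most $C/\delta$ by Lemma~\ref{lem:gauss}. By \eqref{eq:main2}, the gradient steps carry a typical sample a total distance $O(B)$, however large $d$ and $K$ are, which excludes sustained oscillation. By \eqref{eq:tv}, every mode receives its correct weight up to $O(\sqrt\epsilon)$.
\end{remark}

\begin{remark}
Smoothing by $\sigma$ plays the role of early stopping in diffusion models, since $P_r$ may be singular. For $B\ge1$, taking $\sigma=\sqrt{\epsilon/d}$ puts $r_K$ within Wasserstein distance $\sqrt{2\epsilon}$ of $P_r$, and $K$ remains polynomial. Some smoothing of D is also necessary. Piecewise constant discriminators can have arbitrarily small excess risk, yet without instance noise they give zero gradient almost everywhere.
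\end{remark}

\begin{remark}
Theorem~\ref{thm:main} does not require $D_k$ to be close to the optimal discriminator. Moreover, $\gamma_k$ is determined by expectations of known bounded functions, so it can be estimated on held-out samples. We do not claim that any particular architecture makes it small.
\end{remark}

\subsection{Simultaneous Gradient Descent-Ascent}
In practice D is not retrained in each round, and the two players take gradient steps together. By \eqref{eq:V}, the gradient of $V_k$ in $L^2(r_k+q_k)$ is $w(D)(b_k-m(D))$, where $b_k=r_k/(r_k+q_k)$. With $\Pi_I$ denoting clipping to $I$, projected gradient ascent is
\begin{equation}\label{eq:gda}
D_0\equiv\tfrac12,\qquad D_{k+1}=\Pi_I\big(D_k+\eta_D\,w(D_k)\,(b_k-m(D_k))\big).
\end{equation}

\begin{theorem}\label{thm:gda}
Let the losses be admissible, and fix $0<\eta_D\le(\max_Iw\cdot\max_Im')^{-1}$. There are constants $C_0,C$, depending only on the losses, $I$ and $\eta_D$, such that the following holds under \eqref{eq:K}. For every $P_r$ and every annealing path, the simultaneous updates \eqref{eq:update} and \eqref{eq:gda} satisfy
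\[
\Gamma\le C\epsilon\qquad\text{and}\qquad\TV(r_K,q_K)^2\le C\epsilon .
\]
\end{theorem}
\begin{proof}[Proof sketch]\let\qed\relax
Each ascent step removes a fixed fraction of the excess risk, so the cumulative excess risk is controlled by the motion of the two distributions. The proof of Theorem~\ref{thm:main} controls that motion by the cumulative excess risk. The two bounds close because $\eta/\delta^2$ is small. See Appendix~\ref{app:gda}.
\end{proof}

\subsection{Finite Samples and Inexact Generator Updates}
Now set $\rho^2=\epsilon\delta^2/(dK)$, and suppose that the implemented generator is
\[
\hat Y_0=Y_0,\qquad \hat Y_{k+1}=\hat Y_k+\eta\,\big(v_k(\hat Y_k)+\zeta_k\big)+\rho\,\xi_k .
\]
Here $\xi_k$ is independent of $(\hat Y_0,\dots,\hat Y_k,\zeta_k)$, and the errors satisfy $\E|\zeta_k|^2\le\epsilon_G$ given the training data. This covers a network layer fitted to $v_k$ by regression. It also covers an average of $N$ independent copies of $\delta^{-1}\xi\,\psi(f_k(y+\delta\xi))$, which estimates $v_k(y)$ with $\epsilon_G\le Cd/(N\delta^2)$.

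Let $\hat q_k$ be the law of $\hat Y_k+\delta\xi$. In round $k$, let $D_k$ maximize the empirical version of $V(\cdot\,;r_k,\hat q_k)$ over a class $\F_k$, using $n$ fresh samples from each distribution. The class may depend on earlier rounds. Assume that its Rademacher complexity on any $n$ points is at most $\mathcal R_n$, and that $\mathsf d(r_k,\hat q_k)-\mathsf d_{\F_k}(r_k,\hat q_k)\le\epsilon_{\mathrm{app}}$.

\begin{theorem}\label{thm:finite}
For admissible losses and under \eqref{eq:K}, with probability at least $1-\nu$,
\[
\TV(r_K,\hat q_K)^2\le C\epsilon+CK\left(\epsilon_{\mathrm{app}}+\mathcal R_n+\sqrt{\frac{\log(2K/\nu)}{n}}+\frac B\epsilon\sqrt{K\epsilon_G}\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app:finite}. Unlike the estimation bounds of \cite{Welfert}, which concern a global minimizer of the empirical objective, this bound concerns the generator that the training iterations produce.

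\section{Illustration of Results}\label{sec:example}
Take the mixture of Theorem~\ref{thm:lower} with $\mu=(1,\dots,1)$, $\sigma=1$ and $d\ge25$, so that $B=\sqrt d$. Against the fixed target, the flow of every $(\alpha_D,\alpha_G)$-GAN needs time $\Omega(e^{d/8})$ to bring the total variation distance below $1/4$.

Now start annealed training from the same generator, so that $W_0=\mu$ with probability $9/10$ and $W_0=-\mu$ otherwise. By Theorem~\ref{thm:gda}, simultaneous gradient steps reach distance $O(\sqrt\epsilon)$ from $r_K$ in total time $\eta K=d/\epsilon$, using $O(d^{13/2}\epsilon^{-5})$ steps. This holds even for the saturating vanilla GAN. The same bounds apply when $P_r$ is any distribution on $\{-1,1\}^d$, with up to $2^d$ modes.

\section{Conclusion}
With annealing and instance noise, accurate classification is enough for GAN training to converge globally in polynomially many steps. This holds for every admissible choice of losses, whereas no choice prevents exponential slowdown of the idealized dynamics against a fixed target. The losses enter our upper bounds only through constants. Those constants may matter in practice, as the experiments in \cite{Welfert} suggest.

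Two problems remain open. The exponents in \eqref{eq:K} are much larger than those known for diffusion models, and we do not expect them to be optimal. It is also unknown whether a similar guarantee holds for a generator of fixed size trained in parameter space.

\appendices
\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Rotate so that $\mu=(B,0,\dots,0)$. Let $u=p_t/r$ and $\Xi(u)=-\int_1^uyR'(y)\,dy$, which is strictly increasing. Equation \eqref{eq:flow} reads $\partial_tp_t=\dv(r\nabla\Xi(u))$. Hence $h=\Xi(u)$ solves
\[
\partial_th=\Xi'(u)\,(\Delta h+\nabla\log r\cdot\nabla h).
\]
On a finite time interval, $h$ and $\Xi'(u)>0$ are bounded, and $|\nabla\log r|\le(|x|+B)/\sigma^2$. So $e^{Mt}(1+|x|^2)$ is a strict supersolution of this linear equation when $M$ is large. For any $\theta>0$, the function
\[
h-\sup h(0,\cdot)-\theta e^{Mt}(1+|x|^2)
\]
is negative at $t=0$ and for large $|x|$, and cannot have a positive maximum. Let $\theta\to0$, and repeat the argument for $-h$. This shows that $u$ stays in $[1/5,9/5]$, which contains its initial range. Consequently
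\[
|\Xi(u)|\le2R_*,\qquad R_*=R(1/5)-R(9/5).
\]

Let $\chi(x)=\chi_0(x_1/B)$, where $\chi_0:\R\to[0,1]$ is a fixed smooth function equal to $0$ below $-1/2$ and to $1$ above $1/2$. The derivatives of $\chi$ are supported in the slab $|x_1|\le B/2$. This slab has $r$-mass at most $e^{-B^2/8\sigma^2}$, and $|\partial_1\log r|\le2B/\sigma^2$ on it. Integrating by parts twice gives, with a universal $C$,
\[
\Big|\int\chi\,(p_t-p_0)\Big|=\Big|\int_0^t\!\!\int\Xi(u)\dv(r\nabla\chi)\Big|\le CR_*\,t\,\sigma^{-2}e^{-B^2/8\sigma^2}.
\]
To justify the identity, multiply $\chi$ by a compactly supported cutoff and remove it by dominated convergence. Finally,
\[
\int\chi\,(p_0-r)\ge\tfrac25\big(1-2e^{-25/8}\big)>\tfrac13 .
\]
Since $\TV(p_t,r)\ge\int\chi\,(p_t-r)$, the claim follows with $c=1/(12C)$.\hfill$\square$

\section{Auxiliary Lemmas}\label{app:lemmas}
The first lemma collects standard facts. We write $H^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$, and recall that $H^2(P,Q)\le\KL(P\|Q)$.

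\begin{lemma}\label{lem:gauss}
Let $h$ be bounded and measurable, and let $t,t'>0$. The constants below are universal.
\begin{enumerate}
\item[(a)] $t^2|\nabla S_th|^2\le\Var_th$ and $t^4\|\nabla^2S_th\|_F^2\le2\Var_th$. If $h$ is Lipschitz, then $\Var_th\le t^2S_t|\nabla h|^2$.
\item[(b)] If $\theta=(t'/t)^2$ satisfies $d\theta^2\le1/2$, then
\begin{align*}
|S_{t'}S_th-S_th|&\le C\sqrt d\,\theta\sqrt{\Var_th},\\
|S_{t'}S_th-S_th-\tfrac12t'^2\Delta S_th|&\le Cd\,\theta^2\sqrt{\Var_th}.
\end{align*}
\item[(c)] For densities $P,Q$, $\ |\E_Ph-\E_Qh|\le2H(P,Q)\|h\|_{L^2(Q)}+H^2(P,Q)\sup|h|$.
\item[(d)] If $\|M\|_F\le1/2$, then $|\log\det(\mathrm{Id}+M)-\operatorname{tr}M|\le\|M\|_F^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $t\,\partial_iS_th(x)=\E[\xi_ih(x+t\xi)]$ and $t^2\partial_{ij}S_th(x)=\E[(\xi_i\xi_j-1_{i=j})h(x+t\xi)]$, where subscripts denote coordinates. The first two bounds are Bessel's inequality for Hermite polynomials. The third is the Gaussian Poincar\'e inequality.

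(b) Let $\mathcal L(\xi)$ be the likelihood ratio of $\N(0,(1+\theta)\mathrm{Id})$ to $\N(0,\mathrm{Id})$, and let $\mathcal Q=\frac\theta2(|\xi|^2-d)$. The two differences are the covariances of $h(x+t\xi)$ with $\mathcal L-1$ and with $\mathcal L-1-\mathcal Q$. Direct integration gives $\E\mathcal L^2=(1-\theta^2)^{-d/2}$ and $\E\mathcal L\mathcal Q=\E\mathcal Q^2=d\theta^2/2$. Hence $\E(\mathcal L-1)^2\le Cd\theta^2$, and
\[
\E(\mathcal L-1-\mathcal Q)^2=(1-\theta^2)^{-d/2}-1-d\theta^2/2\le Cd^2\theta^4 .
\]
Apply the Cauchy--Schwarz inequality.

(c) Write $P-Q=2\sqrt Q(\sqrt P-\sqrt Q)+(\sqrt P-\sqrt Q)^2$.

(d) Expand the logarithm, and use $|\operatorname{tr}M^j|\le\|M\|_F^j$ for $j\ge2$.
\end{proof}

By \eqref{eq:link}, $\psi'(\Lambda(t))=m(t)\in(0,1)$ and $\psi''(\Lambda(t))=m(t)m'(t)/g'(t)$. Thus $\phi$ and $\psi$ are $1$-Lipschitz and vanish at $0$. Also $\psi''=-\phi''\ge4\kappa$ for some constant $\kappa>0$. Define the surrogate value
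\[
L(f;r,q)=\E_r\phi(f)-\E_q\psi(f).
\]
In the next lemma we suppress $r,q$ and write $\|h\|^2=\int h^2(r+q)$.

\begin{lemma}\label{lem:surrogate}
There are constants $\lambda,c_1,C>0$ such that the following holds for every discriminator $D$ with logit $f$ and every measurable $\tilde f:\R^d\to J$. The function $D[\tilde f]$ takes values in $I$, and
\begin{align}
L(\tilde f)&\le L(f)+\lambda^{-1}\big(V(D[\tilde f])-V(D)\big)-\kappa\|\tilde f-f\|^2,\label{eq:sur1}\\
V(D)&\le c_1L(f)+C\|f\|^2.\label{eq:sur2}
\end{align}
\end{lemma}
\begin{proof}
If $\lambda\le\min w/\max\Lambda'$, the mean value theorem places $D[\tilde f](x)$ between $D(x)$ and $\Lambda^{-1}(\tilde f(x))$. So $D[\tilde f]$ takes values in $I$.

Put $Z=\int(r+q)(b-m(D))(\tilde f-f)$. Strong concavity of $L$ and Taylor's theorem in \eqref{eq:V} give, respectively,
\begin{align*}
L(\tilde f)&\le L(f)+Z-2\kappa\|\tilde f-f\|^2,\\
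V(D[\tilde f])-V(D)&\ge\lambda Z-C\lambda^2\|\tilde f-f\|^2 .
\end{align*}
Here $C$ does not depend on $\lambda$. Requiring also $C\lambda\le\kappa$ proves \eqref{eq:sur1}.

Next, $L(f)$ is given by the integral in \eqref{eq:V} with $\Lambda'$ in place of $w$. Let $c_1=w(\frac12)/\Lambda'(\frac12)$. Then $|w(t)-c_1\Lambda'(t)|\le C|t-\frac12|$. Since $|b-m|\le1$, we get $|V(D)-c_1L(f)|\le C\|D-\frac12\|^2\le C\|f\|^2$.
\end{proof}

The last lemma says that warping nearly commutes with adding noise. The error is governed by the local variance of the test function, which need not be continuous.

\begin{lemma}\label{lem:warp}
Let $s\ge2\delta$ and $0<\tau\le\delta/2$. Let $u$ be a smooth vector field with $|u|\le1$ and $\|\nabla u\|_F\le2/s$. Put $T=\mathrm{id}+\tau u$ and $\bar u=S_\delta u$. For bounded measurable $h$, pointwise,
\[
\big|S_\delta(h\circ T)-S_\delta h-\tau\,\bar u\cdot\nabla S_\delta h\big|\le C\frac\tau s\sqrt{\Var_\delta h}+C\frac{\tau^2}{\delta^2}\sup|h| .
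\]
\end{lemma}
\begin{proof}
By scaling, assume $\sup|h|\le1$. Fix $x$, and let $Y=x+\delta\xi$ have law $P_0$. Let $P$ be the law of $T(Y)$, and let $Q=\N(x+\tau\bar u(x),\delta^2\mathrm{Id})$.

Since $\tau\|\nabla u\|_F\le1/2$, the map $T$ is a diffeomorphism. By the change of variables formula,
\[
\KL(P\|Q)=\E\Big[\frac\tau\delta\,\xi\cdot(u(Y)-\bar u(x))+\frac{\tau^2}{2\delta^2}|u(Y)-\bar u(x)|^2-\log\det(\mathrm{Id}+\tau\nabla u(Y))\Big].
\]
Gaussian integration by parts turns the first term into $\tau\,\E\dv u(Y)$. Apply Lemma~\ref{lem:gauss}(d) to the first and third terms together, and the Poincar\'e inequality to the second. This gives
\[
H^2(P,Q)\le\tfrac32\tau^2\,\E\|\nabla u(Y)\|_F^2\le6\tau^2/s^2 .
\]

Let $h_0=h-S_\delta h(x)$. Since $H(Q,P_0)\le\tau/\delta$, the triangle inequality gives $\|h_0\|_{L^2(Q)}\le\sqrt{\Var_\delta h(x)}+2\tau/\delta$. Lemma~\ref{lem:gauss}(c), applied to $h_0$, now yields
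\[
|\E_Ph-\E_Qh|\le C\frac\tau s\sqrt{\Var_\delta h(x)}+C\frac{\tau^2}{\delta^2}.
\]
Here $\E_Ph=S_\delta(h\circ T)(x)$ and $\E_Qh=S_\delta h(x+\tau\bar u(x))$. Expand the latter to first order, bounding the Hessian by Lemma~\ref{lem:gauss}(a).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $L_k=L(\cdot\,;r_k,q_k)$ and $\|h\|_k^2=\int h^2(r_k+q_k)$. Put $\Phi_k=S_\delta\phi(f_k)$ and $\Psi_k=S_\delta\psi(f_k)$, so that $z_k=\nabla\Phi_k$ and $v_k=\nabla\Psi_k$. By Lemma~\ref{lem:gauss}(a), the Hessians of $\Phi_k$ and $\Psi_k$ have Frobenius norm at most $C/\delta^2$. We track three quantities:
\[
e_k=L_k(f_k),\qquad A_k=\eta\,\E_{p_k}|v_k|^2,\qquad \Omega_k=\int(\pi_k+p_k)\Var_\delta f_k .
\]
Let $A=\sum_{k<K}A_k$, which is finite, and $\bar\Omega=K^{-1}\sum_{k<K}\Omega_k$.

Put $\beta=\eta/\delta^2$. By \eqref{eq:param} and \eqref{eq:K}, $\beta d^{3/2}\le16/C_0$. We take $C_0$ large enough that $\beta d^{3/2}$ is below $1/2$ and below the small constants required later. None of the constants $C$ depends on $C_0$. From \eqref{eq:param} and \eqref{eq:scales},
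\begin{equation}\label{eq:small}
\delta\le\frac\sigma{4d},\qquad s\ge2\delta,\qquad\frac{s^2d}{\sigma^2}\le\frac14,\qquad\frac{\tau^2}{\delta^2}=\frac{\beta\epsilon}K,\qquad\tau\le\beta\delta .
\end{equation}
By \eqref{eq:sur1} and Definition~\ref{def:regret},
\begin{equation}\label{eq:comp}
L_k(\tilde f)\le e_k+C\gamma_k-\kappa\|\tilde f-f_k\|_k^2\qquad\text{for all }\tilde f\in\mathcal C_k .
\end{equation}

\subsection{Change of the Value in One Round}
Couple $X_k$ and $X_{k+1}$ by using the same path and the same noise. Then $X_{k+1}-X_k=\tau U_k$, where $|U_k|\le2$ and $U_k$ is independent of that noise. By \eqref{eq:param} and \eqref{eq:small},
\begin{equation}\label{eq:M}
M_k:=\delta^{-2}\big(\E|X_{k+1}-X_k|^2+\E|Y_{k+1}-Y_k|^2\big)\le\frac{5\epsilon}K+\beta A_k .
\end{equation}
Joint convexity of $\KL$ and the formula for the divergence between shifted Gaussians give
\[
H^2(r_{k+1},r_k)+H^2(q_{k+1},q_k)\le M_k .
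\]
By Lemma~\ref{lem:gauss}(c), any two logits $f,\tilde f$ therefore satisfy
\begin{equation}\label{eq:perturb}
L_{k+1}(\tilde f)-L_{k+1}(f)\le L_k(\tilde f)-L_k(f)+C\sqrt{M_k}\,\|\tilde f-f\|_k+CM_k .
\end{equation}
Take $f=f_k$ and $\tilde f=f_{k+1}$, apply \eqref{eq:comp}, and complete the square. We obtain
\[
e_{k+1}\le L_{k+1}(f_k)+C\gamma_k+CM_k .
\]
Let $F_k=\E[U_k\cdot z_k(X_k)]$. Since the jitter is centered and independent of $Y_k$, Taylor's theorem gives
\begin{align*}
L_{k+1}(f_k)-e_k&=\E[\Phi_k(X_{k+1})-\Phi_k(X_k)]-\E[\Psi_k(Y_{k+1})-\Psi_k(Y_k)]\\
&\le\tau F_k-A_k+CM_k .
\end{align*}
For small $\beta$, these two bounds and \eqref{eq:M} yield
\begin{equation}\label{eq:descent}
e_{k+1}-e_k\le\tau F_k-\tfrac12A_k+C\gamma_k+C\epsilon/K .
\end{equation}

\subsection{Entropy Controls the Local Variance}
We drop the index $k$ where it is fixed. Let $\theta=a^2/\delta^2=\delta/(\sigma d)\le1$. By Lemma~\ref{lem:gauss}(a),
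\begin{align*}
\Var_\delta f&\le2\Var_\delta(S_af)+2S_\delta\big[(f-S_af)^2\big]\\
&\le\frac2\theta\,S_\delta\big[\Var_af+(f-S_af)^2\big].
\end{align*}
Integrating against $\pi+p$ gives
\begin{equation}\label{eq:var1}
\frac\theta2\,\Omega\le\int(r+q)\Var_af+\|f-S_af\|^2 .
\end{equation}
By strong convexity, both $\phi(S_af)-S_a\phi(f)$ and $S_a\psi(f)-\psi(S_af)$ are at least $2\kappa\Var_af$. Insert this into \eqref{eq:comp} with $\tilde f=S_af$, and use \eqref{eq:var1}:
\begin{equation}\label{eq:var2}
\frac{\kappa\theta}2\,\Omega\le C\gamma+\E_r[\phi(f)-S_a\phi(f)]+\E_p[S_a\Psi-\Psi].
\end{equation}

The density $r$ is a mixture of Gaussians of variance $\sigma^2+\delta^2$. By the first bound in Lemma~\ref{lem:gauss}(b), the first expectation in \eqref{eq:var2} is at most $C\sqrt d\,a^2/\sigma^2$. By the second bound, the other expectation is at most $\frac12a^2\E_p\Delta\Psi+Cd\theta^2\sqrt\Omega$. Dividing by $\theta$ gives
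\begin{equation}\label{eq:var3}
\frac\kappa2\,\Omega\le\frac{C\gamma}\theta+\frac{C\sqrt d\,\delta^2}{\sigma^2}+\frac{C\delta}\sigma\sqrt\Omega+\frac{\delta^2}2\,\E_p\Delta\Psi .
\end{equation}

Let $\mathcal E_k$ be the differential entropy of $p_k$. For small $\beta$ we have $\eta\|\nabla^2\Psi_k\|_F\le1/2$, so $\mathrm{id}+\eta v_k$ is a diffeomorphism. Adding independent jitter cannot decrease entropy. Hence, by Lemma~\ref{lem:gauss}(d) and (a),
\begin{equation}\label{eq:entropy}
\mathcal E_{k+1}-\mathcal E_k\ge\E_{p_k}\log\det(\mathrm{Id}+\eta\nabla^2\Psi_k)\ge\beta\delta^2\,\E_{p_k}\Delta\Psi_k-2\beta^2\Omega_k .
\end{equation}
All these entropies are finite. They are bounded below by \eqref{eq:entropy} and $\mathcal E_0\ge\frac d2\log(2\pi e\sigma^2)$, and bounded above because $p_k$ has a finite second moment.

Substitute \eqref{eq:entropy} into \eqref{eq:var3}. Absorb the term $\beta\Omega_k$ into the left side, and treat $C(\delta/\sigma)\sqrt{\Omega_k}$ by Young's inequality. We get
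\begin{equation}\label{eq:var4}
\frac\kappa4\,\Omega_k\le\frac{C\gamma_k}\theta+\frac{C\sqrt d\,\delta^2}{\sigma^2}+\frac{\mathcal E_{k+1}-\mathcal E_k}{2\beta}.
\end{equation}

It remains to bound the total growth of entropy. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:length}
\E\Big[\Big(\sum_{k<K}\eta|v_k(Y_k)|\Big)^2\Big]\le\eta KA=B^2A/\epsilon .
\end{equation}
The accumulated jitter has $L^2$ norm $\rho\sqrt{Kd}\le B$. Therefore
\[
(\E|Y_K|^2)^{1/2}\le\sigma\sqrt d+2B+B\sqrt{A/\epsilon}.
\]
The Gaussian maximizes entropy for a given second moment. Using $\log(1+x)\le x$,
\[
\mathcal E_K-\mathcal E_0\le d\log\frac{(\E|Y_K|^2)^{1/2}}{\sigma\sqrt d}\le\frac{B\sqrt d}\sigma\big(2+\sqrt{A/\epsilon}\big).
\]
Now average \eqref{eq:var4} over $k<K$. Since $1/(\beta K)=\epsilon\delta^2/B^2$, $\sigma\le B$ and $\epsilon\le1$,
\[
\bar\Omega\le\frac{C\Gamma}{K\theta}+C(1+\sqrt A)\frac{\sqrt d\,\delta^2}{\sigma^2}.
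\]
Our choice of parameters gives $B^2/(s^2K\theta)=\beta d^{3/2}\epsilon\le\epsilon$ and $B^2\sqrt d\,\delta^2/(s^2\sigma^2)=\epsilon^2/4$. Thus
\begin{equation}\label{eq:varfinal}
\frac Bs\sqrt{\bar\Omega}\le C\big(\epsilon\Gamma+\epsilon^2(1+\sqrt A)\big)^{1/2}\le C\big(\epsilon+\Gamma+\epsilon A^{1/4}\big).
\end{equation}

\subsection{The Generator's Gradient Controls the Effect of Annealing}
Again fix $k$. By Lemma~\ref{lem:gauss}(a), $\|z\|_{L^2(\pi)}\le\sqrt\Omega/\delta$.

Given the annealing path, $U$ is fixed and $X$ is Gaussian with variance $\sigma^2$. Apply Lemma~\ref{lem:gauss}(b) with $t=\sigma$ and $t'=s$ to each coordinate of $z$, and sum the squares. This gives
\begin{align}
F&\le\E[U\cdot S_sz(X)]+C\sqrt d\,\frac{s^2}{\sigma^2}\|z\|_{L^2(\pi)}\nonumber\\
&\le2\,\E_\pi[n\cdot S_sz]+C\sqrt d\,\frac s\sigma\|z\|_{L^2(\pi)},\label{eq:F1}
\end{align}
where we used $|U|\le2$, $n\cdot S_sz=|S_sz|$ and $s\le\sigma$.

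Next we move $S_s$ from $z$ to $n$. By a change of variables,
\[
\E_\pi[n\cdot S_sz]-\E_\pi[S_sn\cdot z]=\E_\xi\int n(x-s\xi)\cdot z(x)\,\big(\pi(x-s\xi)-\pi(x)\big)\,dx .
\]
Since $\pi$ is a convolution with $\N_\sigma$, data processing gives $\chi^2(\pi(\cdot-y)\|\pi)\le e^{|y|^2/\sigma^2}-1$. By \eqref{eq:small},
\[
\E\,e^{s^2|\xi|^2/\sigma^2}-1=(1-2s^2/\sigma^2)^{-d/2}-1\le Cs^2d/\sigma^2 .
\]
By the Cauchy--Schwarz inequality, the difference above is at most $C\sqrt d\,(s/\sigma)\|z\|_{L^2(\pi)}$. Because $s\sqrt d/(\sigma\delta)=1/s$, \eqref{eq:F1} becomes
\begin{equation}\label{eq:F2}
F\le2\,\E_\pi[S_sn\cdot z]+C\sqrt\Omega/s .
\end{equation}

The field $u=S_{\sqrt{s^2-\delta^2}}\,n$ is smooth and satisfies $|u|\le1$ and $S_\delta u=S_sn$. Summing Lemma~\ref{lem:gauss}(a) over the coordinates of $n$ gives $\|\nabla u\|_F^2\le1/(s^2-\delta^2)\le4/s^2$. So Lemma~\ref{lem:warp} applies. Use it for $h=\phi(f)$, integrated against $\pi$, and for $h=\psi(f)$, integrated against $p$:
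\[
L(f\circ(\mathrm{id}+\tau u))-L(f)\ge\tau\,\E_\pi[S_sn\cdot z]-\tau\,\E_p[S_sn\cdot v]-C\frac\tau s\sqrt\Omega-\frac{C\epsilon}K .
\]
By \eqref{eq:comp}, the left side is at most $C\gamma$. Also, since $|S_sn|\le1$ and $\tau^2/\eta=\epsilon/K$,
\[
2\tau\,\E_p[S_sn\cdot v]\le2\tau\sqrt{A_k/\eta}\le\tfrac14A_k+4\epsilon/K .
\]
Combining these facts with \eqref{eq:F2},
\begin{equation}\label{eq:F3}
\tau F_k\le\tfrac14A_k+C\gamma_k+\frac{C\epsilon}K+\frac{CB}{Ks}\sqrt{\Omega_k}.
\end{equation}

\subsection{Completing the Proof}
Since $r_0=q_0$ and $\psi(y)\ge y/2$, we have $e_0\le0$. Insert \eqref{eq:F3} into \eqref{eq:descent} and sum over $k<j$. For every $j\le K$,
\begin{equation}\label{eq:sum}
e_j+\frac14\sum_{k<j}A_k\le C(\epsilon+\Gamma)+\frac{CB}s\sqrt{\bar\Omega}\le C(\epsilon+\Gamma)+\frac A8 .
\end{equation}
The last step uses \eqref{eq:varfinal} and Young's inequality in the form $C\epsilon A^{1/4}\le A/8+C'\epsilon^{4/3}$.

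Taking $\tilde f=0$ in \eqref{eq:comp} gives
\begin{equation}\label{eq:zero}
\kappa\|f_j\|_j^2\le e_j+C\gamma_j .
\end{equation}
In particular $e_K\ge-C\gamma_K$, so \eqref{eq:sum} with $j=K$ yields
\begin{equation}\label{eq:A}
A\le C(\epsilon+\Gamma).
\end{equation}
Together with \eqref{eq:length}, this proves \eqref{eq:main2}. By \eqref{eq:sum}--\eqref{eq:A}, both $e_j$ and $\|f_j\|_j^2$ are at most $C(\epsilon+\Gamma)$ for every $j$. Now \eqref{eq:sur2} proves \eqref{eq:main1}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:gda}}\label{app:gda}
In this appendix, constants may also depend on $\eta_D$.

We first argue pointwise. Fix $b\in[0,1]$, and let $t^*\in I$ be the point at which $m$ is closest to $b$. It maximizes the inner integral in \eqref{eq:V}. The suboptimality of $t\in I$ is
\[
\mathrm{ex}(t)=\Big|\int_t^{t^*}w(y)\,|b-m(y)|\,dy\Big| .
\]
The function $|b-m(y)|$ decreases as $y$ approaches $t^*$, and is at least $c|y-t^*|$. Hence $\mathrm{ex}(t)\ge c(t-t^*)^2$.

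The update $t^+=\Pi_I(t+\eta_Dw(t)(b-m(t)))$ moves toward $t^*$ and does not pass it. If $t^*$ is interior, this follows from $b=m(t^*)$ and the bound on $\eta_D$. If $t^*$ is an endpoint, it follows from the clipping. Moreover $|t^+-t|\ge c|t^*-t|$. Since $|b-m|$ is largest on the part of the interval that has been traversed, and $w$ lies between positive constants,
\[
\mathrm{ex}(t^+)\le(1-c_2)\,\mathrm{ex}(t)\qquad\text{for some }c_2\in(0,1).
\]

Let $D_k^*$ be the pointwise maximizer of $V_k$, and let $\iota_k=V_k(D_k^*)-V_k(D_k)$. Put
\[
y_k=V_k(D_k^*)-V_k(D_{k+1}),\qquad y_k'=V_k(D_k^*)-V_k(D_{k+1}^*).
\]
Both are nonnegative. Integrating the pointwise bounds gives
\[
y_k\le(1-c_2)\iota_k,\qquad \|D_{k+1}^*-D_{k+1}\|_k\le C\big(\sqrt{y_k}+\sqrt{y_k'}\big).
\]
Inequality \eqref{eq:perturb} also holds for $V$ and pairs of discriminators, because $\ell_0$ and $\ell_1$ are Lipschitz. Hence
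\begin{align*}
\iota_{k+1}&\le y_k-y_k'+C\sqrt{M_k}\big(\sqrt{y_k}+\sqrt{y_k'}\big)+CM_k\\
&\le(1-c_2/2)\,\iota_k+CM_k .
\end{align*}
We have $\iota_0=0$, since $r_0=q_0$ and $D_0\equiv1/2$. Let $\Sigma=\sum_{k=0}^K\iota_k$, which is finite and at least $\Gamma$. Summing the recursion and using \eqref{eq:M} and \eqref{eq:A},
\[
\Sigma\le C\sum_{k<K}M_k\le C\epsilon+C\beta A\le C\epsilon+C\beta\,(\epsilon+\Sigma).
\]
Enlarge $C_0$ so that $C\beta\le1/2$ in the last term. Then $\Gamma\le\Sigma\le C\epsilon$, and \eqref{eq:tv} completes the proof.\hfill$\square$

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}
Condition on the rounds before $k$. The losses are bounded and Lipschitz on $I$. We use the standard Rademacher bound and the contraction lemma \cite[Theorem~26.5 and Lemma~26.9]{SSBD}. They show that, with probability at least $1-\nu/(K+1)$, the empirical and population values differ by at most $C(\mathcal R_n+\sqrt{\log(2K/\nu)/n})$ uniformly over $\F_k$. By a union bound, with probability at least $1-\nu$, every round satisfies
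\[
\mathsf d(r_k,\hat q_k)-V(D_k;r_k,\hat q_k)\le\hat\iota:=\epsilon_{\mathrm{app}}+C\mathcal R_n+C\sqrt{\log(2K/\nu)/n}.
\]

Fix training data for which this holds, so that $D_0,\dots,D_K$ are fixed. Let $(Y_k)$ follow the exact update \eqref{eq:update} with these same discriminators. By the chain rule and convexity of $\KL$, the divergence of the law of $(\hat Y_k)_{k\le K}$ from that of $(Y_k)_{k\le K}$ is at most
\[
\sum_{k<K}\frac{\eta^2\,\E|\zeta_k|^2}{2\rho^2}\le\frac{dB^4\epsilon_G}{2\epsilon^3\delta^2}\le\frac{KB^2\epsilon_G}{\epsilon^2},
\]
where the last step uses $\beta d\le1$. Data processing and Pinsker's inequality give, for every $k$,
\[
\TV(\hat q_k,q_k)\le\upsilon:=(B/\epsilon)\sqrt{K\epsilon_G}.
\]
Since the losses are bounded, $D_k$ has excess risk at most $\hat\iota+C\upsilon$ for the pair $(r_k,q_k)$. Corollary~\ref{cor:tv} holds for every sequence of discriminators, so
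\[
\TV(r_K,q_K)^2\le C\epsilon+CK(\hat\iota+\upsilon).
\]
Finally, $\TV(r_K,\hat q_K)^2\le2\TV(r_K,q_K)^2+2\upsilon$, which proves the theorem.\hfill$\square$

\end{document}
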